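\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,natbib,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{The Detection Boundary of the\\ Wasserstein Out-of-Distribution Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Out-of-Distribution (OOD) test flags a batch of $m$ points when its 2-Wasserstein distance from an in-distribution batch exceeds the null quantile. We determine, up to constant factors, how large a shift must be for this test to be sure of detecting it. The null is uniform on the torus of dimension $d\ge3$, and nothing is assumed about the shifted distribution. The boundary is $m^{-5/12}$ for $d=3$, $m^{-7/20}(\log m)^{1/10}$ for $d=4$, and $m^{-1/d-1/(2d+2)}$ for $d\ge5$. The test therefore detects all shifts down to a size polynomially smaller than its own sampling error $m^{-1/d}$, yet it is polynomially worse than the minimax test. We also show that it fails to be uniformly consistent at rate $m^{-1/2}$ for a broad class of nulls, including Gaussians. The analysis starts from the fact that the expected empirical transport cost, for any bounded cost function, is convex in the distribution being sampled.
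\end{abstract}

\section{Introduction}

An OOD detector decides whether the data reaching a deployed model still follow the training distribution. When data arrive in batches, a natural detector measures the Wasserstein distance from the batch to In-Distribution (ID) data, and raises an alarm if it is larger than ID batches usually produce. \citet{caron} studied this detector as a statistical test and asked which shifts it identifies. Their Theorem 3.1 proposes that the power tends to one whenever the shift is much larger than $m^{-1/2}$. The argument requires the sampling error in Wasserstein distance to be of order $m^{-1/2}$, which already fails in the plane \citep{akt}. For $d\ge3$ that error is of order $m^{-1/d}$, and the triangle inequality says nothing about smaller shifts. However, most of the error is a deterministic offset, which calibration removes. The true answer could thus lie anywhere between $m^{-1/2}$ and $m^{-1/d}$.

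Much is known about the best possible test under Wasserstein separation. \citet{doba}, \citet{deng} and \citet{lee} obtain minimax rates with tests built from multiscale histograms. Less is known about the test that uses the Wasserstein distance itself. \citet{hallin} prove consistency against fixed alternatives, \citet{hur} study shifts along displacement interpolations, and \citet{maillard} give sufficient separation conditions for a permutation test. Even the null fluctuations were found only recently, by \citet{feng}, for the one-sample statistic on the torus with $d\le4$. For total variation on a finite set, \citet{dgpp} used a convexity argument to show that the plug-in distance is an optimal test of uniformity. To our knowledge, the uniform separation rate of the Wasserstein test was not known for any continuous null in dimension $d\ge3$.

In this work we find this rate for the uniform null on the torus, in every dimension $d\ge3$. It differs from the sampling error, from $m^{-1/2}$, and from the minimax rates. The main task is to control the mean and the variance of the optimal matching cost under \emph{every} alternative, including singular ones, at a precision far below its leading order.

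\section{Problem Framework}

Data take values in $\R^d$ or in the flat torus $\T^d=(\R/\mathbb Z)^d$, and $d\ge3$ throughout. We observe a reference batch $Y_1,\dots,Y_m$ from the ID distribution $P$, and an independent test batch $X_1,\dots,X_m$ from an unknown $Q$. Both are i.i.d., and their empirical measures are $\hat P_m$ and $\hat Q_m$. The hypotheses are $H_0:Q=P$ and $H_1:Q\ne P$. The size of a shift is measured by
\[
W_p(P,Q)=\inf\big\{(\E\,|X-Y|^p)^{1/p}:X\sim Q,\ Y\sim P\big\},
\]
where $|x-y|$ is the Euclidean or the torus distance. Recall that $W_1\le W_p\le W_2$ for $p\in[1,2]$.

\begin{problem}[Detection Boundary]\label{prob}
Given a level $\alpha$ test with power function $\varrho_m(Q)$, find $r_m$ such that the worst case power $\inf\{\varrho_m(Q):W_p(P,Q)\ge\varepsilon_m\}$ tends to $1$ when $\varepsilon_m/r_m\to\infty$, and is at most $\alpha+o(1)$ when $\varepsilon_m/r_m\to0$.
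\end{problem}

\begin{remark}[Arbitrary Shifts]
The infimum runs over all probability distributions. This is the relevant formulation for OOD detection, where the source of a shift is unknown and may be adversarial.
\end{remark}

\section{The Wasserstein OOD Test}

We consider the test of \citet{caron} with $p=2$ and with both distributions replaced by their batches. Its statistic and power are
\[
T_m=m^{1/2}\,W_2(\hat P_m,\hat Q_m),\qquad \varrho_m(Q)=\Pp_Q(T_m>\lambda_{m,1-\alpha}),
\]
where $\lambda_{m,1-\alpha}$ is the exact $(1-\alpha)$-quantile of $T_m$ under $H_0$. Computing $T_m$ is an assignment problem.

\subsection{Detection Boundary and Test Power}

Define $\sigma_m$ and $r_m=m^{-1/d}(\sigma_m/m)^{1/(d+1)}$ by
\[
\sigma_m=\begin{cases}m^{2/3}&d=3,\\ (m\log m)^{1/2}&d=4,\\ m^{1/2}&d\ge5,\end{cases}
\qquad\qquad
r_m=\begin{cases}m^{-5/12}&d=3,\\ m^{-7/20}(\log m)^{1/10}&d=4,\\ m^{-\frac1d-\frac1{2d+2}}&d\ge5.\end{cases}
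\]
Our main result solves Problem~\ref{prob} for all $p\in[1,2]$ at once.

\begin{theorem}[Detection Boundary]\label{thm:main}
Let $P$ be uniform on $\T^d$ and let $\alpha,\beta\in(0,1)$. There are constants $a,R>0$, depending only on $d,\alpha,\beta$, such that for all large $m$:
\begin{enumerate}[label=(\roman*),nosep]
\item $\varrho_m(Q)\ge1-\beta$ for every $Q$ with $W_2(P,Q)\ge R\,r_m$;
\item $\varrho_m(Q)\le\alpha+\beta$ for some $Q$ with $W_1(P,Q)\ge a\,r_m$.
\end{enumerate}
\end{theorem}

All proofs are in the appendix. Since $r_m\ll m^{-1/d}$, the shifts at the boundary are much smaller than the distance between neighbouring sample points. At this scale it is not even clear that a shift increases the statistic on average. The next result shows that it cannot decrease it.

\begin{theorem}[Convexity]\label{thm:convex}
Let $c$ be a bounded measurable cost on a product $\mathcal X\times\mathcal Y$ of measurable spaces, and fix the distribution $P$ of the $Y_j$. For every $m$, the function
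\[
\Phi(Q)=\E_Q\min_{\pi}\sum_{i=1}^m c(X_i,Y_{\pi(i)})
\]
is convex in $Q$, where $\pi$ ranges over permutations. If $\mathcal X=\mathcal Y$ and a transitive group of transformations preserves $c$ and $P$, then $\Phi$ is minimized at $Q=P$.
\end{theorem}

This does not follow from the convexity of the transport cost in its arguments, because the law of the batch is not linear in $Q$. The mechanism comes from discrete convex analysis, where second differences of functions such as the assignment cost are known to be tree metrics \citep{hirai}. Closely related concavity results are due to \citet{dughmi} and \citet{branden}. We need a quantitative form of this convexity, which leads to the following bounds on signal and noise.

\begin{theorem}[Non-Asymptotic Lower Bound]\label{thm:nonasy}
Let $P$ be uniform on $\T^d$. Put $f=m^{1+2/d}W_2^2(\hat P_m,\hat Q_m)$ and $\Gamma(Q)=\E_Qf-\E_Pf\ge0$. There are $c,C,m_0>0$, depending only on $d$, such that for $m\ge m_0$ and every $Q$,
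\begin{align}
\Gamma(Q)+m^{2/d}&\ge c\,m\,\min\{1,\ m^{1/d}W_2(P,Q)\}^{d+1},\label{eq:signal}\\
\Var_Qf&\le C\big(\sigma_m^2+m^{2/d}\,\Gamma(Q)\big).\label{eq:noise}
\end{align}
Consequently there is $R_0=R_0(d,\alpha)$ such that $\varrho_m(Q)\ge1-CR^{-(d+1)}$ whenever $W_2(P,Q)\ge R\,r_m$ and $R_0\le R\le(m/\sigma_m)^{1/(d+1)}$.
\end{theorem}

The existence of undetected shifts does not depend on the symmetry of the torus. Call $P$ \emph{regular} if it has a positive $C^1$ density on some open ball and $\E W_2^2(\hat P_m,P)=O(m^{-2/d})$. The second condition holds for Gaussians \citep{ledouxzhu} and for the uniform distribution on a cube \citep{gt}. When $d\ge5$ it holds for every distribution with a finite fourth moment \citep{fg}.

\begin{theorem}[Worst Case Upper Bound]\label{thm:worst}
Let $P$ be regular and let $\alpha,\beta\in(0,1)$. There is $a>0$ such that, for all large $m$, some $Q$ satisfies
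\[
W_1(P,Q)\ge a\,m^{-\frac1d-\frac1{2d+2}}\qquad\text{and}\qquad\varrho_m(Q)\le\alpha+\beta .
\]
If $P$ is uniform on $\T^d$, the same holds with $W_1(P,Q)\ge a\,r_m$.
\end{theorem}

For $d\ge3$ we have $\frac1d+\frac1{2d+2}<\frac12$. So for every regular null there are alternatives with $m^{1/2}W_1(P,Q_m)\to\infty$ against which the power is at most $\alpha+o(1)$.

\subsection{Interpreting the Rate}

\emph{Q1: Where Does the Exponent Come From?}

\smallskip\noindent
The intuition is as follows. Measure lengths in units of the sample spacing $m^{-1/d}$, and round the test data to one point in each cell of side $h\ll1$. This is a shift of size $h$. It makes about $mh^d$ pairs of test points coincide. Two distinct points at distance $h$ save about $h$ by choosing the better way to share their two partners, and coincident points lose this saving. Hence $f$ grows by about $mh^{d+1}$, which must exceed the noise $\sigma_m$. Inequality \eqref{eq:signal} says that no shift of the same size has a smaller effect.

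\medskip\noindent
\emph{Q2: Is the Wasserstein Distance the Right Statistic?}

\smallskip\noindent
It is not, if the goal is worst case power against Wasserstein shifts. Up to logarithms, histogram tests detect all $W_1$ shifts of size $m^{-\min(1/2,\,2/d)}$ when $P$ is known. They detect those of size $m^{-3/(2d)}$ when $P$ is seen only through the reference batch \citep{doba,deng,lee}. Both rates are polynomially smaller than $r_m$ for every $d\ge3$. For $d\ge5$, detecting all shifts of size $\varepsilon$ takes a batch of order $\varepsilon^{-2d(d+1)/(3d+2)}$ with the Wasserstein test. The best test needs $\varepsilon^{-d/2}$ points, and estimating $Q$ needs $\varepsilon^{-d}$.

\section{Conclusion}

We have located the detection boundary of the Wasserstein OOD test over all alternatives, up to constant factors. The matching guarantee is proved for the uniform null on the torus, the quadratic cost, and two batches of equal size. For other regular nulls we proved only that the boundary is no better than $m^{-1/d-1/(2d+2)}$. Their exact boundaries, the case $d=2$, and the one-sample statistic $W_2(P,\hat Q_m)$ are not settled here.

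\appendix

\section{Proofs of Theorems}

Theorem~\ref{thm:main}(i) is the last claim of Theorem~\ref{thm:nonasy} with a large fixed $R$, and Theorem~\ref{thm:main}(ii) is the last claim of Theorem~\ref{thm:worst}. We prove the other three theorems in order. The standard facts (B1)--(B5) are stated in Appendix~\ref{app:facts}.

For multisets of equal size write $f(X;Y)=\min_\pi\sum_ic(X_i,Y_{\pi(i)})$. Adding or deleting a point is written $X+x$ or $X-x$.

\subsection{Proof of Theorem~\ref{thm:convex}}

\begin{lemma}\label{lem:tree}
Let $Z$ have $m-2$ points, let $Y$ have $m$ points, and put $H(x,x')=f(Z+x+x';Y)$. Let $\nu$ be a finite signed measure of total mass zero. Then $\iint H\,d\nu\,d\nu\ge0$. For $m\ge3$, put $G_j(x)=f(Z+x;Y-Y_j)$, $V_j=c(\cdot,Y_j)-G_j$ and $v_j=\min_{u\in Z}V_j(u)$. Then
\begin{equation}\label{eq:leaf}
\iint H\,d\nu\,d\nu\ \ge\ \sum_{j=1}^m\int_{-\infty}^{v_j}\nu(\{V_j<t\})^2\,dt .
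\end{equation}
\end{lemma}

\begin{proof}
Superpose a red optimal matching for $Z+x+x'$ and a blue one for $Z+u+u'$, treating the four extra points as distinct vertices. The alternating path that starts at $x$ ends at $u$ or at $u'$. Exchanging the colours along it gives
\begin{equation}\label{eq:exch}
H(x,x')+H(u,u')\ge\min\{H(x,u)+H(x',u'),\ H(x,u')+H(x',u)\}.
\end{equation}
Fix a point $o$ and let $K(x,x')=H(x,x')-H(x,o)-H(x',o)+H(o,o)$. Taking $u'=o$ gives $K(x,x')\ge\min\{K(x,u),K(x',u)\}$. Taking also $u=o$ gives $K\ge0$. So for each $\theta>0$ the relation $K(x,x')>\theta$ is symmetric and transitive. Its indicator is $\sum_C\one_C(x)\one_C(x')$, summed over its classes $C$. This kernel is positive semidefinite, and remains so if some classes are omitted. A bounded measurable positive semidefinite kernel has nonnegative integral against $\nu\otimes\nu$. The first claim follows, because
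\[
\iint H\,d\nu\,d\nu=\iint K\,d\nu\,d\nu=\int_0^\infty\!\!\iint\one\{K>\theta\}\,d\nu\,d\nu\,d\theta .
\]

For \eqref{eq:leaf}, take $o\in Z$, fix $j$, and let $\tilde H(x,x')=H(x,x')-G_j(x)-G_j(x')$. Replacing $H$ by $\tilde H$ does not change $K$. After this subtraction, the best matching that gives $Y_j$ to $x$ costs $V_j(x)$, and likewise for $x'$. The best one that gives $Y_j$ to $u\in Z$ costs at least $V_j(u)$. Indeed, \eqref{eq:exch} for the smaller problem, with $u'=u$, reads
\[
f(Z-u+x+x';Y-Y_j)\ge G_j(x)+G_j(x')-G_j(u).
\]
Thus $\tilde H(x,x')\ge\min\{V_j(x),V_j(x'),v_j\}$, with equality if $V_j(x)<v_j$. Let $\theta_j=\tilde H(o,o)\ge v_j$, and suppose $V_j(x)<v_j$. If $V_j(x')<v_j$, then $K(x,x')=\theta_j-\max\{V_j(x),V_j(x')\}$. Otherwise $K(x,x')=\theta_j-\tilde H(x',o)\le\theta_j-v_j$. So for $t<v_j$ the set $\{V_j<t\}$ is either empty or a class at level $\theta=\theta_j-t>0$.

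Finally, if $V_j(x)<v_j$, every optimal matching of $Z+x+o$ gives $Y_j$ to $x$. Hence the classes found for different $j$ are disjoint, and \eqref{eq:leaf} follows.
\end{proof}

Let $Q_t=Q_0+t\nu$ be a segment of probability measures. Then
\begin{equation}\label{eq:hess}
\frac{d^2}{dt^2}\Phi(Q_t)=m(m-1)\,\E\iint H\,d\nu\,d\nu\ge0,\qquad Z\sim Q_t^{\otimes(m-2)} .
\end{equation}
So $\Phi$ is convex, and it lies above its tangents:
\begin{equation}\label{eq:tangent}
\Phi(Q)\ge\Phi(Q_0)+m\int\big(\E_{Q_0}[f\mid X_1=x]-\Phi(Q_0)\big)\,dQ(x).
\end{equation}
Under the symmetry assumption and with $Q_0=P$, the integrand is constant, hence zero. \qed

\subsection{Potentials and Displacements}

From now on $c(x,y)=|x-y|^2$, and \emph{all lengths are multiplied by $L=m^{1/d}$}. Then $f(X;Y)$ is the statistic $f$ of Theorem~\ref{thm:nonasy}. The torus becomes $\T=(\R/L\mathbb Z)^d$, and $mP$ becomes Lebesgue measure, which we use for all norms of functions on $\T$. We identify such functions with periodic functions on $\R^d$. The Fourier basis is $e_k(x)=m^{-1/2}e^{ik\cdot x}$ for $k\in(2\pi/L)\mathbb Z^d$, and $\hat\xi(k)=\int\bar e_k\,d\xi$. With $\sigma=\sigma_m$,
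\[
\sigma^2\asymp\sum_{0<|k|\le1}|k|^{-4},\qquad\sigma\ge\max\{L^2,\sqrt m\}.
\]
We take $m$ large, and implicit constants depend only on $d$. We write $\M$ for the centred maximal operator, applied to absolute values. The matching $\pi$ is drawn uniformly among the optimal ones, and $z_i=X_i-Y_{\pi(i)}$ is the shortest displacement.

A \emph{potential} is a function $G(x)=\min_j\{c(x,Y_j)-b_j\}$. Let $D(x)$ be the set of vectors $x-\tilde Y_j$, over the lifts $\tilde Y_j\in\R^d$ that attain the minimum. The function $|x|^2-G$ is convex, and $D(x)=\{\nabla G(x)/2\}$ almost everywhere. For $z\in D(x)$ and $z'\in D(x')$,
\begin{equation}\label{eq:mono}
G(x')\le G(x)+|x'-x+z|^2-|z|^2,\qquad(z-z')\cdot(x-x')\le|x-x'|^2 .
\end{equation}
The \emph{envelope} of $G$ is the $\frac18$-Lipschitz function
\[
\ell(x)=\max\{|z|-|x-x'|/8:\ x'\in\R^d,\ z\in D(x')\}.
\]
If $Z$ has one point fewer than $Y$, then $G(x)=f(Z+x;Y)$ is a potential, with $b_j=-f(Z;Y-Y_j)$. We call it the \emph{cavity potential} of $(Z;Y)$. Part (c) below is classical \citep{leonard}.

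\begin{lemma}\label{lem:pot}
Let $G$ be a potential with envelope $\ell$.
\begin{enumerate}[label=(\alph*),nosep]
\item For each $x$ there is $t\ge\ell(x)$ such that the average of $|\nabla G|$ on $B(x,9t)$ is $\gtrsim t$. Hence $\|\ell\|_4\lesssim\|\nabla G\|_4$.
\item If $|x-y|\ge8\ell(x)$, then $|G(x)-G(y)|\le c(x,y)/2$. If $|x-Y_j|\ge8\ell(x)$, then $c(x,Y_j)-b_j-G(x)\ge c(x,Y_j)/2$.
\item Let $G$ be the cavity potential of $(Z;Y)$, and let $x$ be arbitrary. Every pair $(u,Y_j)$ of an optimal matching of $Z+x$ with $Y$ satisfies $G(u)+b_j=c(u,Y_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(x',z)$ attain $\ell(x)$ and put $t=|z|$, so that $|x-x'|\le8t$. Suppose $|x'-x''|\le t/4$ and $x'-x''$ makes an angle at most $\pi/3$ with $z$. Then \eqref{eq:mono} gives $|z''|\ge t/4$ for $z''\in D(x'')$. This proves the first claim. It implies $\ell\lesssim\M\nabla G$, and (B2) gives the second.

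(b) We have $|G(x)-G(y)|\le2|x-y|\,(\ell(x)+|x-y|/8)$ and $-b_j\ge G(Y_j)$.

(c) This is clear for the pair containing $x$, say $(x,Y_k)$. For $u\in Z$, delete the pairs $(x,Y_k)$ and $(u,Y_j)$. What remains costs $-b_k-c(u,Y_j)$. Superpose it with an optimal matching of $Z+u$, and identify the two copies of $u$. All vertices now have degree two, except $Y_j$ and $Y_k$, which have degree one. So the graph splits into matchings of $Z$ with $Y-Y_j$ and with $Y-Y_k$. This gives $G(u)-b_k-c(u,Y_j)\ge-b_j-b_k$. The reverse inequality holds by the definition of $G$.
\end{proof}

\citet{gkt} bound all moments of the null displacement, for general power costs, up to logarithmic factors. We need the fourth moment for the quadratic cost without logarithms, so we include a proof.

\begin{lemma}\label{lem:L4}
Let $m/2\le n\le m$. Let $G$ be the cavity potential of $n-1$ and $n$ independent uniform points. Then $\E\,\ell(x)^4\lesssim1$ for every $x$.
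\end{lemma}

\begin{proof}
By rescaling we may take $n=m$. Add an independent uniform point to $Z$, to obtain the batch $X$. Put $\delta^4=mW_4^4(\hat Q_m,P)+mW_4^4(\hat P_m,P)$ and $\Lambda=\|\ell\|_4$. By (B1), $\E\delta^4\lesssim m$. By translation invariance it suffices to prove $\Lambda\lesssim\delta$.

Glue the two $W_4$-optimal couplings to the optimal matching. This gives a measure of mass $m$ on chains $(x,X_i,Y_{\pi(i)},x')$, under which both $x$ and $x'$ have Lebesgue marginals. Norms of functions of the chain refer to this measure. Lift each chain to $\R^d$ and put
\[
a=X_i-x,\qquad a'=x'-Y_{\pi(i)},\qquad z=\nabla G(x)/2,\qquad e=x'-x+z=a+a'+z-z_i .
\]
Then $\|a\|_4,\|a'\|_4\le\delta$, and $z_i\in D(X_i)$ by Lemma~\ref{lem:pot}(c).

\emph{Step 1: $\|e\|_4\lesssim\delta/\eta+\eta^{1/4}\Lambda$ for $\eta\in(0,1)$.} Where $|a|\ge\eta\ell(x)$, we have $|z-z_i|\lesssim|a|/\eta$. Elsewhere $|z-z_i|\le|a|+o(x)$, where $o(x)$ is the diameter of $\partial U(B(x,\eta\ell(x)))$ for the convex function $U=(|x|^2-G)/2$. Clearly $o\lesssim\ell$. Use this bound for three factors of $o^4$, and (B3) for the fourth. Since $\ell\asymp\ell(x)$ on $B(x,2\eta\ell(x))$, Fubini's theorem gives
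\[
\int o^4\lesssim\int\ell^3(\eta\ell)^{1-d}\,\Delta U\big(B(x,2\eta\ell(x))\big)\,dx\lesssim\eta\int\ell^4\,d\Delta U=\eta\int\big(d\,\ell^4+z\cdot\nabla\ell^4\big)\lesssim\eta\Lambda^4 .
\]

\emph{Step 2: $\Lambda\lesssim\|e\|_4$.} Let $\bar e(x)$ be the conditional mean of $e$ given $x$. Write $G=G'+G''$, where $\nabla G'$ is the projection of $2\bar e$ onto gradients and $\int G''=0$. By (B2), $\|\nabla G'\|_4\lesssim\|e\|_4$. For smooth $\zeta$, the integral of $\zeta(x')-\zeta(x)$ vanishes. Expanding at $x$, with $x'-x=e-z$, and using (B2), we obtain $|\int G''\Delta\zeta|\lesssim\|e-z\|_4^2\,\|\Delta\zeta\|_2$. Hence
\[
\|G''\|_2\lesssim(\Lambda+\|e\|_4)^2 .
\]
By \eqref{eq:mono}, $G(x)-G(x')\ge|z|^2-|e|^2$. By (B2), $|G'(x)-G'(x')|\lesssim|e-z|\,(\M\nabla G'(x)+\M\nabla G'(x'))$. Therefore $G''(x)-G''(x')\ge|z|^2/2-r^2$ for a function $r$ with $\|r\|_4\lesssim\|e\|_4$.

The increasing function $\phi(t)=t|t|$ satisfies $\phi(t+s)-\phi(t)\ge s^2/2$ for $s\ge0$. So
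\[
\phi(G''(x))-\phi(G''(x'))\ge|z|^4/8-2r^2\big(|G''(x')|+r^2\big).
\]
The left side integrates to zero. With Lemma~\ref{lem:pot}(a) we get $\Lambda^4\lesssim\|z\|_4^4\lesssim\|e\|_4^2(\Lambda+\|e\|_4)^2$, which proves Step 2. A small constant $\eta$ in Step 1 now gives $\Lambda\lesssim\delta$.
\end{proof}

Convexity transfers this null estimate to every alternative. For batches of size $n$, let $\Phi_n(Q)=\E_Qf$ and $\Gamma_n=\Phi_n(Q)-\Phi_n(P)$. Placing $X_1$ at $x$, define
\[
\bar z(x)=\E_Q[z_1\mid X_1=x],\qquad s(x)=\E_Q[\,|z_1|^2\mid X_1=x],
\]
and let $\kappa(x,\cdot)$ be the conditional law of $Y_{\pi(1)}$. By exchangeability, $\kappa Q:=\int\kappa(x,\cdot)\,dQ(x)=P$.

\begin{lemma}\label{lem:transfer}
There is a constant $A_0\ge1$ such that, for $m/2\le n\le m$, every $Q$ and every $\rho>0$,
\[
\int|\bar z|^2dQ\lesssim\frac{\Gamma_n}m,\qquad\int_{\{s>A_0\}}s\,dQ\lesssim\frac{\Gamma_n}m,\qquad\E_Q\min\Big\{|z_1|^2,\frac{|z_1|^4}{\rho^2}\Big\}\lesssim\frac{\Gamma_n}m+\frac1{\rho^2}.
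\]
\end{lemma}

\begin{proof}
The points $X_i-\bar z(X_i)$ are i.i.d. Keeping the matching $\pi$, their expected cost is at most $\Phi_n(Q)-n\int|\bar z|^2dQ$. By Theorem~\ref{thm:convex} it is at least $\Phi_n(P)$. This is the first bound.

Let $\chi(x,r)\in[0,r^2/2]$ be measurable and nondecreasing in $r$. Let $\mathcal X$ consist of two copies of $\T$, with cost $c(x,y)$ on the first and $c(x,y)-\chi(x,|x-y|)$ on the second. Apply \eqref{eq:tangent} with $Q_0=P$ on the first copy and $Q$ on the second. Its left side is at most $\Phi_n(Q)-n\E_Q\chi(X_1,|z_1|)$. For its right side, Lemma~\ref{lem:pot}(b) applied to the null cavity potential gives
\[
\min_j\{c(x,Y_j)-\chi(x,|x-Y_j|)-b_j\}\ge G(x)-\chi(x,8\ell(x)).
\]
Since $\E_PG(x)=\Phi_n(P)$, we obtain
\[
\E_Q\,\chi(X_1,|z_1|)\le\Gamma_n/n+\int\E_P\,\chi(x,8\ell(x))\,dQ(x).
\]
For the second bound take $\chi=\frac12r^2\one\{s(x)>A_0\}$ with $A_0\ge128\,\E_P\ell(0)^2$. For the third take $\chi=\frac12\min\{r^2,r^4/\rho^2\}$. Lemma~\ref{lem:L4} bounds the moments of $\ell$.
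\end{proof}

\subsection{Proof of Theorem~\ref{thm:nonasy}: the Signal}

Put $\gamma=(\Gamma(Q)+L^2)/m$. In the rescaled units, \eqref{eq:signal} follows if we show $W_2(P,Q)\lesssim\gamma^{1/(d+1)}$ whenever $\gamma\le1$. We will find many sets in \eqref{eq:leaf} that are explicit small simplices, and deduce a bound on the Fourier coefficients of $Q-P$.

\paragraph{Step 1: reduction to $Q\ge P/2$.} Let $Q_t=(1-t)P+tQ$. The derivative of $\Phi(Q_t)$ vanishes at $t=0$, so $\Gamma(Q)=\int_0^1(1-t)\frac{d^2}{dt^2}\Phi(Q_t)\,dt$. Choose $t\in[\frac14,\frac12]$ at which the second derivative is at most $8\Gamma(Q)$. By convexity, $\Gamma(Q_t)\le\Gamma(Q)$. Leaving the common part $(1-\tau)Q$ in place shows that
\[
W_2(Q_{1-\tau},Q_{1-\tau(1-t)})\le\sqrt\tau\,W_2(P,Q_t).
\]
Summing over $\tau=(1-t)^j$, $j\ge0$, gives $W_2(P,Q)\le8W_2(P,Q_t)$.

We may therefore replace $Q$ by $Q_t$, keeping $\gamma$ unchanged. Put $\xi=m(Q-P)$ and $n=m-d-1$. We now have
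\begin{equation}\label{eq:reduced}
Q\ge P/2,\qquad\Gamma_n\lesssim m\gamma,\qquad\E_Q\iint H\,d\xi\,d\xi\lesssim m\gamma .
\end{equation}
The middle bound holds because adding a point to each batch changes $f$ by at most $dL^2$. The last comes from \eqref{eq:hess}.

\paragraph{Step 2: good locations.} Take $s,\bar z,\kappa$ for batch size $n$. Let $Q_b$ be the restriction of $Q$ to $\{s>A_0\}$. Put $Q_g=Q-Q_b$, $\tilde Q=Q_g+\kappa Q_b$ and
\[
\tilde\xi=m(\tilde Q-P)=m(Q_g-\kappa Q_g).
\]
By Lemma~\ref{lem:transfer}, both $Q_b(\T)$ and $W_2^2(Q,\tilde Q)$ are at most $\int s\,dQ_b\lesssim\gamma$. If $s(x)\le A_0$, then at least half of $\kappa(x,\cdot)$ lies within $\sqrt{2A_0}$ of $x$. Since $\kappa Q=P$, it follows that
\begin{equation}\label{eq:local}
mQ_g(B(x,1))\lesssim1\quad\text{and}\quad|\tilde\xi|(B(x,1))\lesssim1\quad\text{for all }x .
\end{equation}
Call $x$ \emph{good} if $mQ_b(B(x,1))\le1$ and $\M s(x)\le A_0+1$. The other points have volume $\lesssim m\gamma$. This follows from Markov's inequality and the weak $(1,1)$ bound for $\M$, because $\int_{\{s>A_0\}}s\,dx\le2m\int s\,dQ_b$.

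\paragraph{Step 3: isolated pairs.} Let $Z$ and $Y'$ be independent samples of size $n-1$ from $Q$ and $P$. Given constants $A$ and $\epsilon\le\frac18$, call $(x,y)$ \emph{isolated} if $|x-y|\le A$, the ball $B(x,1)$ contains no point of $Z$, and
\[
f(Z+U;Y'+U')=f(Z;Y')+f(U;U')
\]
for all multisets $U\subset B(x,\epsilon)$ and $U'\subset B(y,\epsilon)$ of size $d+1$. We claim that $A$ and $\epsilon$ can be chosen so that
\begin{equation}\label{eq:isol}
\E\,\mathrm{vol}\{y:(x,y)\text{ is isolated}\}\gtrsim1\qquad\text{for every good }x .
\end{equation}

Add a uniform point $Y_n$ to $Y'$, and let $G$ be the cavity potential of $(Z;Y'+Y_n)$. Let $\mathcal E$ be the event that
\begin{enumerate}[label=(\arabic*),nosep]
\item $B(x,1)$ contains no point of $Z$;
\item $\ell(x)\le A$;
\item the smallest of the numbers $c(x,Y_j)-b_j$ is below all the others by at least $\eta$.
\end{enumerate}
Since $mQ(B(x,1))\lesssim1$, condition (1) has probability at least a constant $p_0>0$.

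If (2) fails, Lemma~\ref{lem:pot}(a) gives $t\in\{A,2A,4A,\dots\}$ such that the average of $|\nabla G|^2$ on $B(x,18t)$ is $\gtrsim t^2$. We have $\E|\nabla G|^2=4s$ almost everywhere, and $x$ is good. So this has probability $\lesssim A^{-2}$.

By symmetry among the $Y_j$, the probability that (1) and (2) hold and (3) fails is at most
\[
\E\big[\one_{(1)}\,\mathrm{vol}\{y\in B(x,A):0\le\mu(y)<\eta\}\big],
\]
where
\[
\mu(y)=\min_{u\in Z,\ k<n}\big\{c(x,Y_k)+c(u,y)+f(Z-u;Y'-Y_k)\big\}-c(x,y)-f(Z;Y').
\]
On $B(x,A)$, the function $\mu$ is a minimum of affine functions. Their gradients are $2(x-\tilde u)$ for lifts $\tilde u$ of points of $Z$, and have norm at least $2$ under (1). So the set above lies in the convex set $\{\mu\ge0\}\cap B(x,A)$, within $\eta/2$ of its boundary. Its volume is $\lesssim\eta A^{d-1}$. Choosing $A$ large and then $\eta$ small gives $\Pp(\mathcal E)\ge p_0/2$.

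Suppose that $\mathcal E$ holds and that the minimizing index is $n$. Assign dual variables $G(u)$ to $u\in Z$, and $b_k$ to $Y_k$ for $k<n$. Assign $G(x)+\eta/2$ to all points of $B(x,\epsilon)$ added as test points, and $b_n-\eta/2$ to all points of $B(Y_n,\epsilon)$ added as reference points. The reduced cost of a pair is its cost minus its two dual variables.
\begin{itemize}[nosep]
\item On $Z\times Y'$ reduced costs are nonnegative. By Lemma~\ref{lem:pot}(c) they vanish on a perfect matching.
\item On $U\times U'$ they are $O(\epsilon A)$ in absolute value.
\item The pairs $(x,Y_k)$, $k<n$, and $(u,Y_n)$, $u\in Z$, have reduced cost at least $\eta/2$. If such a pair has length $r\ge16A$, its reduced cost is at least $(r^2-\eta)/2$, by Lemma~\ref{lem:pot}(b) at $x$ or at $Y_n$. Here we use $\ell(Y_n)\le2A$ and $-b_n\ge G(Y_n)$.
\end{itemize}
Moving an endpoint by $\epsilon$ changes a cost by at most $2\epsilon r+\epsilon^2$. So for small $\epsilon$, all pairs in $U\times Y'$ and $Z\times U'$ have reduced cost at least $\eta/4$, and no optimal matching uses them. Thus $(x,Y_n)$ is isolated. By symmetry, $\Pp(\mathcal E)\le n\,\Pp((x,Y_n)\text{ is isolated})$, which proves \eqref{eq:isol}.

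\paragraph{Step 4: explicit simplices.} A \emph{shape} is a list $\omega=(u_1,\dots,u_d;w_0,\dots,w_d)$ of points of $\R^d$, with $u_1=0$ and with $0$ in the interior of the convex hull of the $w_k$. Using the Euclidean cost, put
\[
V_\omega(u)=|u|^2-f(u,u_1,\dots,u_d;\,w_0,\dots,w_d)=\max_k\{2u\cdot w_k+\beta_k\},
\]
where the $\beta_k$ are continuous in $\omega$. The minimum of $V_\omega$ is attained at the unique point $v$ where the $d+1$ affine functions agree. The sublevel sets are the simplices
\[
C_{\omega,t}=\{V_\omega<\min V_\omega+t\}=v+tS_\omega,\qquad S_\omega=\{u:2u\cdot w_k<1\text{ for all }k\}.
\]
For a generic shape, $v$ is none of the $u_i$. Indeed, at $u=u_i$ the optimal matching is generically unique up to exchanging the two copies of $u_i$, so only two of the affine functions are maximal.

Scale down one generic shape, take a small compact neighbourhood of it, and include all its rotations. We obtain a compact, rotation invariant set $\mathcal U$ of shapes, of positive measure, and a constant $t_0>0$ with the following property. For $\omega\in\mathcal U$, the points of $\omega$ and the simplex $C_{\omega,t_0}$ lie in $B(0,\epsilon)$, and $C_{\omega,t_0}$ contains no $u_i$.

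Now consider the $m-2$ test points and $m$ reference points that define $H$. A \emph{gadget at $j$} consists of $d$ test points $x+u_i$, the point $Y_j=y$, and $d+1$ further reference points $y+w_k$. We require that $\omega\in\mathcal U$, and that $(x,y)$ is isolated with respect to the remaining $n-1$ points of each sample.

Translating the two halves of a shape by $x$ and $y$ adds $2(x-y)\cdot u$ and a constant to their Euclidean matching cost. The same linear term appears in $|x+u-y|^2$. So, given a gadget, and with $x+u$ denoting the lift nearest to $y$,
\[
V_j(x+u)\ge V_\omega(u)+\text{const}.
\]
By isolation, equality holds for $|u|<\epsilon$. Hence $\{V_j<\min V_j+t\}=x+C_{\omega,t}$ for $t\le t_0$. These sets contain none of the $m-2$ test points, so $v_j\ge\min V_j+t_0$. The $j$-th term of \eqref{eq:leaf} is therefore at least $\int_0^{t_0}\xi(x+C_{\omega,t})^2dt$.

The function $V_j$ determines the set $\{w_k\}$ and the vertex $x+v$. The test points of the gadget are exactly those within $\frac12$ of this vertex. So each $j$ almost surely has at most $d!\,(d+1)!$ labelled gadgets. There are $\asymp m^{2d+2}$ choices of labels. Since $Q\ge P/2$, the law of the $2d+2$ chosen points dominates $2^{-d}m^{-(2d+2)}$ times Lebesgue measure. These points are independent of the remaining ones. Combining \eqref{eq:leaf}, \eqref{eq:reduced} and \eqref{eq:isol} gives
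\[
\int_{\{x\text{ good}\}}\int_{\mathcal U}\int_0^{t_0}\xi(x+C_{\omega,t})^2\,dt\,d\omega\,dx\lesssim m\gamma .
\]

We may replace $\xi$ by $\tilde\xi$ here. Indeed, $|\xi-\tilde\xi|(B(x,1))\le m(Q_b+\kappa Q_b)(B(x,1))$, which is $\lesssim1$ at good $x$ and has integral $\lesssim m\gamma$. By \eqref{eq:local} and Step 2, we may then extend the integral to all $x$. Parseval's identity and (B5) yield
\begin{equation}\label{eq:high}
\sum_k(1+|k|)^{-d-1}\,|\hat{\tilde\xi}(k)|^2\lesssim m\gamma .
\end{equation}

\paragraph{Step 5: low frequencies.} Let $\rho\ge1$. Let $\psi$ be real, with spectrum in $\{0<|k|\le1/\rho\}$ and $\|\nabla\psi\|_2=1$. Put $M=\M\nabla\psi+\rho\,\M\nabla^2\psi$, so that $\|M\|_2\lesssim1$. The function $\psi$ equals its convolution with a fixed Schwartz kernel, so $M(x)\lesssim\inf_{B(x,1)}M$. With \eqref{eq:local} this gives $m\int M^2dQ_g\lesssim1$. By (B2),
\[
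|\psi(X_1)-\psi(Y_{\pi(1)})-\nabla\psi(X_1)\cdot z_1|\lesssim\min\{|z_1|,|z_1|^2/\rho\}\,\big(M(X_1)+M(Y_{\pi(1)})\big).
\]
Multiply by $m\one\{s(X_1)\le A_0\}$ and take expectations. The first two terms on the left give $\int\psi\,d\tilde\xi$, and the third gives $m\int\nabla\psi\cdot\bar z\,dQ_g$. By Cauchy--Schwarz and Lemma~\ref{lem:transfer}, $|\int\psi\,d\tilde\xi|^2\lesssim m(\gamma+\rho^{-2})$. That is,
\begin{equation}\label{eq:low}
\sum_{0<|k|\le1/\rho}|k|^{-2}\,|\hat{\tilde\xi}(k)|^2\lesssim m(\gamma+\rho^{-2}).
\end{equation}

\paragraph{Step 6: conclusion.} Let $h=\gamma^{1/(d+1)}$. Smoothing $\tilde Q$ with the Fourier multiplier $e^{-h^2|k|^2}$ moves it by $O(h)$ in $W_2$. So (B4) gives
\[
W_2^2(P,\tilde Q)\lesssim h^2+\frac1m\sum_{k\ne0}|k|^{-2}e^{-2h^2|k|^2}|\hat{\tilde\xi}(k)|^2 .
\]
For $|k|\le h$ use \eqref{eq:low} with $\rho=1/h$. For $|k|>h$ we have $|k|^{-2}e^{-2h^2|k|^2}\lesssim h^{1-d}(1+|k|)^{-d-1}$, because $d\ge3$, and we use \eqref{eq:high}. Hence $W_2^2(P,\tilde Q)\lesssim h^2+\gamma h^{1-d}=2h^2$. Since $W_2^2(Q,\tilde Q)\lesssim\gamma\le h^2$, this proves \eqref{eq:signal}. \qed

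\subsection{Proof of Theorem~\ref{thm:nonasy}: the Noise and the Power}

Now $n=m$ and $Q$ is arbitrary. Put $\Theta=\sigma^2+L^2\Gamma(Q)$. Lemma~\ref{lem:transfer} with $\rho=\sqrt d\,L$ gives
\begin{equation}\label{eq:mom}
m\,\E\big(|z_1|^2+|z_1|^4\big)\lesssim\Theta,\qquad L^2m\,\E|\bar z(X_1)|^2\lesssim\Theta .
\end{equation}
Let $\Psi(X)=\E[f\mid X]$ and $g(y)=\E[f\mid X,Y_1=y]-\Psi(X)$.

\paragraph{Step 1: $\E\|g\|_2^2\lesssim\Theta$.} The partner of $X_1$ lies in a set only if some $Y_j$ does. So $\kappa(x,\cdot)$ has Lebesgue density at most $1$. Let $q$ be the density of $\sum_i\kappa(X_i,\cdot)$. At almost every point, $q$ is a sum of independent $[0,1]$-valued variables with total mean $1$. Hence $\E\int(q^2+q^3)\lesssim m$. Also $\E|\hat q(k)|^2\le1$ for $k\ne0$. Therefore
\[
\E\|\Delta^{-1}(q-1)\|_2^2\le\sum_{0<|k|\le1}|k|^{-4}+\E\|q\|_2^2\lesssim\sigma^2 .
\]
Given $X$, draw $Y_i^\circ\sim\kappa(X_i,\cdot)$ independently of each other and of $(Y,\pi)$. Unconditionally these points are i.i.d.\ uniform. By (B1) and the convexity of $W_8^8$, there is a coupling of $q$ with Lebesgue measure, depending on $X$, whose eighth-power cost has expectation $\lesssim m$.

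Fix $X$. For each $i$ put $y=Y_{\pi(i)}$ and $y^\circ=Y_i^\circ$, and draw $y'$ from $y^\circ$ by this coupling. Put $w=X_i-y^\circ$ and $a=y'-y^\circ$, and lift the chain to $\R^d$. Let $\langle\cdot\rangle$ denote the sum over $i$ of the conditional expectation given $X$. Under $\langle\cdot\rangle$, the points $y$ and $y'$ have Lebesgue marginals, and $y^\circ$ has density $q$. We have $\nabla_{Y_{\pi(i)}}f=-2z_i$ almost surely, and $y^\circ-y=z_i-w$. So for smooth $\zeta$, with Taylor remainder $\mathcal R$ as in (B2),
\[
\int\zeta\,(q-1)=\tfrac12\int g\,\Delta\zeta-\big\langle\nabla\zeta(y)\cdot\bar z(X_i)\big\rangle+\big\langle\mathcal R(y,y^\circ)\big\rangle .
\]
Write $\mathcal R(y,y^\circ)=\mathcal R(y,y')+\mathcal R(y',y^\circ)-(\nabla\zeta(y')-\nabla\zeta(y))\cdot a$. With $M=\M\nabla^2\zeta$, (B2) gives
\[
|\mathcal R(y,y^\circ)|\lesssim(|z_i|+|w|+|a|)^2\big(M(y)+M(y')\big)+|a|^2M(y^\circ).
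\]
Moreover $\langle M(y^\circ)^2/q(y^\circ)\rangle\le\|M\|_2^2\lesssim\|\Delta\zeta\|_2^2$ and $\|\nabla\zeta\|_2\lesssim L\|\Delta\zeta\|_2$. Since $\int g=0$, Cauchy--Schwarz and duality give
\[
\|g\|_2^2\lesssim\|\Delta^{-1}(q-1)\|_2^2+L^2\sum_i|\bar z(X_i)|^2+\big\langle|z_i|^4+|w|^4+|a|^4+|a|^4q(y^\circ)\big\rangle .
\]
Take expectations and use \eqref{eq:mom}. Here $w$ has the law of $z_1$, and $\langle|a|^4q(y^\circ)\rangle\le\langle|a|^8\rangle+\int q^3$.

\paragraph{Step 2: $\Var\Psi\lesssim\Theta$.} Let $G(y)=f(X;y,Y_2,\dots,Y_m)$ be the cavity potential on the reference side, with envelope $\ell$. Put $G^c(x)=\min_y\{c(x,y)-G(y)\}$. By Lemma~\ref{lem:pot}(c), $f=\sum_iG^c(X_i)+\sum_jG(Y_j)$. Let $X'$ be $X$ with $X_1$ replaced by an independent copy $X_1'$. By weak duality,
\[
f(X;Y)-f(X';Y)\le G^c(X_1)-G^c(X_1').
\]
Lemma~\ref{lem:pot}(b) gives $G^c(x)\ge-G(x)-32\ell(x)^2$. Since $|\nabla G|\le2\ell$ and $\ell$ is Lipschitz, it follows that $G^c(x)\ge-G(y')-C(\ell(y')^2+c(x,y'))$ for every $y'$. Also $G^c(x)\le c(x,y)-G(y)$ for every $y$. Averaging over $Y$, we get for all $y,y'$
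\[
\Psi(X)-\Psi(X')\le c(X_1,y)-g(y)+g(y')+C\big(\E[\ell(y')^2\mid X]+c(X_1',y')\big).
\]
Take $y$ to be the partner of $X_1$ in an independent reference batch, and take $y'\sim\kappa(X_1',\cdot)$. Then $y'$ is uniform and independent of $(X,Y)$. By exchangeability, $\E g(y)^2=\E g(y')^2=\E\|g\|_2^2/m$. Both cost terms have the law of $|z_1|^2$. By Lemma~\ref{lem:pot}(a), $\E\ell(y')^4\lesssim\E\|\nabla G\|_4^4/m=16\,\E|z_1|^4$. The Efron--Stein inequality $\Var\Psi\le m\,\E(\Psi(X)-\Psi(X'))_+^2$ gives the claim.

\paragraph{Step 3: $\E\Var(f\mid X)\lesssim\Theta$.} As in \citet{feng}, high frequencies are controlled by the gradient of $f$. For the low frequencies we use convexity. Let $\E_j$ denote conditioning on $X,Y_1,\dots,Y_j$, and put
\begin{align*}
g_j(y)&=\E_j[f\mid Y_{j+1}=y]-\E_jf,\\
K_j(y,y')&=\E_j[f\mid Y_{j+1}=y,\,Y_{j+2}=y']-g_j(y)-g_j(y')-\E_jf .
\end{align*}
Then $g_0=g$. The martingales $\E_jf$ and $g_j$ have increments $g_j(Y_{j+1})$ and $K_j(Y_{j+1},\cdot)$. Let $\tau_j=(m-1-j)/m$, and let $\|\cdot\|$ be the Hilbert--Schmidt norm. By orthogonality of increments,
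\begin{gather}
\E\Var(f\mid X)=\E\|g\|_2^2+\frac1m\sum_{j=0}^{m-2}\tau_j\,\E\|K_j\|^2,\label{eq:mart}\\
\max_j\E\|\nabla g_j\|_2^2+\frac1m\sum_{j=0}^{m-2}\E\|\nabla_{y'}K_j\|^2\le2\,\E\|\nabla g_{m-1}\|_2^2=8m\,\E|z_1|^2\lesssim\Theta.\label{eq:grad}
\end{gather}

By Lemma~\ref{lem:tree} with the two batches exchanged, $K_j$ is a positive semidefinite operator. In the other direction, the Hessian of $f$ in $Y$ is at most $2I$ in the sense of distributions. Test this inequality with the vector $(v(Y_i))_{i>j}$, for a smooth field $v$, and integrate over $Y_{j+1},\dots,Y_m$. Integrating the off-diagonal terms by parts gives
\[
\iint\dv v(y)\,K_j(y,y')\,\dv v(y')\,dy\,dy'\le\tau_j^{-1}\int v\cdot(2I-\nabla^2g_j)\,v .
\]
Let $\Pi$ be the projection onto the frequencies $0<|k|\le\sqrt{\tau_j}$, and let $B_j=\Pi K_j\Pi$. Taking $v=\nabla\Delta^{-1}\psi$ with $\psi=\Pi\psi$ yields
\[
0\le B_j\le\tau_j^{-1}\big(2(-\Delta)^{-1}\Pi+N_j\big),\qquad|N_j(k,k')|\le\frac{|k-k'|^2\,|\hat g_j(k-k')|}{\sqrt m\,|k|\,|k'|},
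\]
where $N_j(k,k')$ are the matrix entries on the range of $\Pi$. Using $|k-k'|^2\le2|k|^2+2|k'|^2$,
\[
\|N_j\|^2\lesssim\|\nabla g_j\|_2^2\cdot\frac1m\sum_{0<|k|\le\sqrt{\tau_j}}|k|^{-2}\lesssim\tau_j^{(d-2)/2}\,\|\nabla g_j\|_2^2 .
\]
The diagonal of $N_0$ vanishes and $\tau_0\ge\frac12$. So the diagonal entries of $B_0$ are at most $4|k|^{-2}$. Since $\E K_j=\E K_0$, it follows that $\E\tr((-\Delta)^{-1}B_j)\lesssim\sigma^2$ for every $j$.

Taking the trace of the operator inequality against $B_j\ge0$ gives $\|B_j\|^2\le\tau_j^{-1}\big(2\tr((-\Delta)^{-1}B_j)+\|N_j\|\|B_j\|\big)$. Hence
\[
\|B_j\|^2\le4\tau_j^{-1}\tr((-\Delta)^{-1}B_j)+\tau_j^{-2}\|N_j\|^2 .
\]
The kernel $K_j$ is symmetric and has no zero modes, so $\|K_j\|^2\le\|B_j\|^2+2\tau_j^{-1}\|\nabla_{y'}K_j\|^2$. Altogether,
\[
\tau_j\,\E\|K_j\|^2\lesssim\sigma^2+\tau_j^{(d-4)/2}\,\Theta+\E\|\nabla_{y'}K_j\|^2 .
\]
For $d\ge3$ we have $\frac1m\sum_j\tau_j^{(d-4)/2}\lesssim1$. So \eqref{eq:mart}, \eqref{eq:grad} and Step 1 prove the claim. Steps 2 and 3 together give \eqref{eq:noise}.

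\paragraph{The power.} By \eqref{eq:noise} with $Q=P$ and Chebyshev's inequality, the critical value of $f$ is at most $\E_Pf+C\sigma/\sqrt\alpha$. Under the hypothesis of the theorem, \eqref{eq:signal} and $L^2\le\sigma$ give $\Gamma(Q)\ge(cR^{d+1}-1)\sigma$. For $R\ge R_0$, the mean $\E_Qf$ therefore exceeds the critical value by at least $\Gamma(Q)/2$. Hence
\[
1-\varrho_m(Q)\le\frac{4\Var_Qf}{\Gamma(Q)^2}\lesssim\frac{\sigma^2}{\Gamma(Q)^2}+\frac{\sigma}{\Gamma(Q)}\lesssim R^{-(d+1)} .
\]
This completes the proof of Theorem~\ref{thm:nonasy}. \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

Constants may now depend on $P$, and both batches are drawn from $P$. After rescaling, $\E|z_1|^2\lesssim1$. There is a cube $\Omega$ of side $\asymp L$ such that, on the concentric cube $2\Omega$, the measure $mP$ has a density $p\asymp1$ with $|\nabla p|\lesssim1/L$.

Let $G$ be the cavity potential of $(X-X_1;Y)$, which does not depend on $X_1$. Put $\ell_0(x)=\max\{|z|:z\in D(x'),\ |x'-x|\le1\}$. The cone argument of Lemma~\ref{lem:pot}(a), with a cone of radius one, gives $\ell_0(x)\lesssim1+\int_{B(x,2)}|\nabla G|$. Let $N_1$ count the other test points in $\Omega\cap B(X_1,2)$. Then $\E N_1^2\lesssim1$, and
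\begin{equation}\label{eq:palm}
\E[\one_\Omega(X_2)\ell_0(X_2)]\lesssim1+m\,\E\big[|z_1|\,\one\{X_2\in\Omega\cap B(X_1,2)\}\big]\lesssim1+\E[|z_1|N_1]\lesssim1 .
\end{equation}

\begin{lemma}[Anti-Concentration]\label{lem:ac}
Let $\varsigma=\sqrt m$, or let $P$ be uniform on the torus and $\varsigma=\sigma$. Then
\[
\lim_{\delta\to0}\ \limsup_{m\to\infty}\ \sup_t\ \Pp_P(t-\delta\varsigma<f\le t)=0 .
\]
\end{lemma}

\begin{proof}
Let $\mathbf v=(\mathbf v_i)$ be a smooth field depending on $(X,Y)$, with $\mathbf v_i$ compactly supported in $X_i$ within the region where $p$ is positive and $C^1$. Put
\[
J=-\sum_i\mathbf v_i\cdot\nabla_{X_i}f=-2\sum_i\mathbf v_i\cdot z_i,\qquad\mathcal D=\sum_ip(X_i)^{-1}\dv_{X_i}\big(p(X_i)\mathbf v_i\big).
\]
For an interval $I$, let $\chi(t)=|I\cap(-\infty,t]|$. Integration by parts gives $\E[\one_I(f)J]=\E[\chi(f)\mathcal D]$. So for every $\theta>0$,
\begin{equation}\label{eq:ibp}
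\Pp(f\in I)\le\big(|I|\,\E|\mathcal D|+\E(\theta-J)_+\big)/\theta .
\end{equation}

\emph{Case $\varsigma=\sqrt m$.} We push close test points apart. Let $\phi\ge0$ be a radial bump function supported in the unit ball, and let $\psi\ge0$ be a bump function of scale $L$ supported in $\Omega$. For $\epsilon\in(0,1)$ put
\[
u_{ij}=X_i-X_j,\qquad w_{ij}=\phi(u_{ij}/\epsilon)\,\psi\big((X_i+X_j)/2\big),\qquad\mathbf v_i=\sum_{j\ne i}w_{ij}u_{ij}.
\]
Then $\mathcal D$ is centred. It is a sum of bounded pair terms, each vanishing unless its two points lie in $2\Omega$ within distance one. Hence $\E\mathcal D^2\lesssim m$. Likewise $N=\sum_{i<j}w_{ij}$ has mean $\asymp\epsilon^dm$ and variance $\lesssim m$.

Let $D_{ij}=u_{ij}\cdot(u_{ij}-z_i+z_j)$, which is nonnegative by optimality of the matching. Let $N'=\sum_{i<j}w_{ij}\one\{D_{ij}<2\epsilon^2\}$. Then
\[
J=2\sum_{i<j}w_{ij}\big(D_{ij}-|u_{ij}|^2\big)\ge2\epsilon^2N-4\epsilon^2N' .
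\]
To bound $\E N'$, write $X_1=x+u/2$ and $X_2=x-u/2$, and regard $f$ as a function of $u$. Let $y,y'$ be the partners of these two points when $u=0$, lifted near $x$. Using each optimal matching in the other configuration gives
\[
f(u)\le f(0)+\tfrac12|u|^2-|u\cdot(y-y')|,\qquad f(0)\le f(u)-\tfrac12|u|^2+D_{12}.
\]
So $D_{12}\ge|u\cdot(y-y')|$.

Weight the probability measure by $w_{12}$ and normalize. The density of $(x,u)$ is then comparable to the normalized product $\psi(x)\phi(u/\epsilon)$. Both $|x-y|$ and $|x-y'|$ are at most $\ell_0(x)$, computed with $X_2=x$. By \eqref{eq:palm}, this exceeds $A$ with probability $\lesssim1/A$. The ball $B(x,A)$ contains two reference points within distance $\eta$ with probability $\lesssim A^d\eta^d$. If $|y-y'|\ge\eta$, then $|u\cdot(y-y')|<2\epsilon^2$ with probability $\lesssim\epsilon/\eta$. Hence
\[
\limsup_m\ \E N'/\E N\lesssim1/A+A^d\eta^d+\epsilon/\eta .
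\]
This is arbitrarily small if we choose $A$, then $\eta$, then $\epsilon$. With $\theta=\epsilon^2\E N$ and $|I|=\delta\sqrt m$, the right side of \eqref{eq:ibp} is at most $C\delta\epsilon^{-d-2}+4\E N'/\E N+o(1)$. This proves the first case.

\emph{Case $\varsigma=\sigma$ on the torus.} Only $d=3,4$ remain. Let $\mathcal K=\{0<|k|\le2\pi M/L\}$, with $M=1$ if $d=3$ and $M=L^{1/3}$ if $d=4$. Then $\sum_{\mathcal K}|k|^{-4}\asymp\sigma^2$. Put
\[
\xi_k=\sum_i\big(\bar e_k(X_i)-\bar e_k(Y_i)\big),\qquad\zeta=\sum_{k\in\mathcal K}|k|^{-4}\xi_ke_k,\qquad\mathbf v_i=-\nabla\zeta(X_i).
\]
Then $\mathcal D=\sum_{\mathcal K}|k|^{-2}\big(\xi_k\sum_ie_k(X_i)-1\big)$. This is a degenerate U-statistic, with $\E\mathcal D^2\lesssim\sigma^2$. Let
\[
N=\sum_i\big(\zeta(X_i)-\zeta(Y_i)\big)=\sum_{\mathcal K}|k|^{-4}|\xi_k|^2 .
\]
Taylor's formula gives $|J-2N|\lesssim\sum_i\big(|z_i|^2|\nabla^2\zeta(X_i)|+|z_i|^3\|\nabla^3\zeta\|_\infty\big)$. By orthogonality, $\E|\nabla^2\zeta(X_1)|^2\lesssim\sigma^2/m$. Since $\E|\xi_k|^4\lesssim1$, we have $(\E\|\nabla^3\zeta\|_\infty^4)^{1/4}\lesssim m^{-1/2}LM^{d-1}$. Lemma~\ref{lem:L4} gives $\E|z_1|^4\lesssim1$. So
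\[
\E|J-2N|\lesssim\sqrt m\,(\sigma+LM^{d-1})=o(\sigma^2).
\]
For $d=3$, the ratio $N/\sigma^2$ converges in law to a positive multiple of a $\chi^2_6$ variable. For $d=4$, we have $\E N\asymp\sigma^2$ and $\Var N\lesssim\sum_{\mathcal K}|k|^{-8}=o(\sigma^4)$. With $\theta=\sqrt\delta\,\sigma^2$ and $|I|=\delta\sigma$, the right side of \eqref{eq:ibp} is at most $C\sqrt\delta+\Pp(2N<\sqrt\delta\,\sigma^2)+o(1)$. The claim follows in both dimensions.
\end{proof}

We now construct the alternative. Let $h=a(\varsigma/m)^{1/(d+1)}$ with $a\le1$. Divide $\Omega$ into equal cubes of diameter between $h/2$ and $h$. Independently in each cube, draw a point from $P$ conditioned on that cube, and move all the mass of the cube to this point. Call the resulting random distribution $Q$. A constant fraction of $P$ lies at distance $\gtrsim h$ from the support of $Q$. So $W_1(P,Q)\gtrsim h$ for every outcome.

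A batch $X^*$ from this random $Q$ can be generated from the null batch $X$: move each point in $\Omega$ to the first sample point in its cube. Keeping the matching and using \eqref{eq:palm},
\[
\E\big(f(X^*;Y)-f(X;Y)\big)_+\le\E\sum_{i\ne j}\one\{X_i,X_j\text{ share a cube}\}\,(2h|z_i|+h^2)\lesssim mh^{d+1}=a^{d+1}\varsigma .
\]
Here we used that $|z_1|\le\ell_0(X_2)$ when $X_1$ and $X_2$ share a cube, and that $\ell_0(X_2)$ is independent of $X_1$. If $\lambda$ is the critical value of $f$, Markov's inequality gives
\[
\E\,\varrho_m(Q)\le\alpha+\Pp_P(\lambda-\delta\varsigma<f\le\lambda)+Ca^{d+1}/\delta .
\]
Choose $\delta$ by Lemma~\ref{lem:ac}, and then $a$, so that this is at most $\alpha+\beta$ for large $m$. Some outcome $Q$ then has $\varrho_m(Q)\le\alpha+\beta$. In the original units, $W_1(P,Q)\gtrsim a\,m^{-1/d}(\varsigma/m)^{1/(d+1)}$. The two choices of $\varsigma$ give the two claims. \qed

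\section{Additional Information on Standard Estimates}\label{app:facts}

The following facts are stated on the rescaled torus, with $P$ uniform. Their constants do not depend on $L$.

\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item For $d\ge3$ and $1\le p<\infty$, $\E W_p^p(\hat P_m,P)\le C(d,p)$. \citet{gt} prove this on the cube, whose distance dominates that of the torus.

\item The operator $\M$ is of weak type $(1,1)$ and is bounded on $L^2$ and $L^4$. The projection of vector fields onto gradients is bounded on $L^4$. For a Sobolev function $\zeta$ and $x,x'$ outside a null set, which is empty if $\zeta$ is smooth,
\[
|\zeta(x')-\zeta(x)|\lesssim|x-x'|\,\big(\M\nabla\zeta(x)+\M\nabla\zeta(x')\big).
\]
For smooth $\zeta$, the remainder $\mathcal R(x,x')=\zeta(x')-\zeta(x)-\nabla\zeta(x)\cdot(x'-x)$ satisfies
\[
|\mathcal R(x,x')|\lesssim|x-x'|^2\big(\M\nabla^2\zeta(x)+\M\nabla^2\zeta(x')\big).
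\]
For these two inequalities see \citet{bh}.

\item For convex $U$ on $\R^d$, $\operatorname{diam}\partial U(B(x,r))\lesssim r^{1-d}\,\Delta U(B(x,2r))$. Indeed, by monotonicity the left side is at most a constant times the mean oscillation of $\nabla U$ on $B(x,2r)$. Poincar\'e's inequality and $|\nabla^2U|\le\Delta U$ bound this oscillation.

\item If $\xi=m(Q-P)$, then $m\,W_2^2(P,Q)\le4\sum_{k\ne0}|k|^{-2}|\hat\xi(k)|^2$ \citep{peyre}.

\item Let $S$ be a convex body whose inradius and diameter lie between two positive constants. Let $O$ be a uniform random rotation, and write $\hat\one_C(k)=\int_Ce^{-ik\cdot x}dx$. For fixed $t_0>0$,
\[
\int_0^{t_0}\E\,|\hat\one_{tOS}(k)|^2\,dt\gtrsim(1+|k|)^{-d-1}.
\]
This estimate comes from discrepancy theory \citep{beck}, and we recall the proof. For bounded $k$, it suffices to consider small $t$. For large $k$, the left side is a constant multiple of
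\[
|k|^{-2d-1}\int_{|q|\le t_0|k|}|q|^{d+1}\,|\hat\one_S(q)|^2\,dq .
\]
By Plancherel's theorem, $\int\min\{1,h^2|q|^2\}|\hat\one_S|^2$ is comparable to the average of $\|\one_S-\one_{S+u}\|_2^2$ over $|u|=h$. This is $\lesssim h$ for all $h$, and $\gtrsim h$ for $h\le1$. Applying the upper bound at $h/B$ and at $Bh$ shows that the regions $|q|>B/h$ and $|q|<1/(Bh)$ contribute $O(h/B)$. So for a large constant $B$, the integral of $|\hat\one_S|^2$ over the remaining annulus is $\gtrsim h$. Taking $h=B/(t_0|k|)$ completes the proof.
\end{enumerate}

\end{document}
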